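\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}

\title{\bf Signed opinion dynamics on sampled graphs:\\ Beyond fixed time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study for how long the repelling and the opposing opinion dynamics on a signed graphon approximate the dynamics on a graph sampled from it. The graph has $n$ nodes, independent uniform latent variables, and degree scale $d\ge1$. We measure the root-mean-square error at the nodes relative to $e^{\lambda t}$, where $\lambda$ is the growth exponent of the graphon dynamics, in the worst case over initial conditions of unit norm. For every measurable signed graphon, this error is at most $CT/\sqrt d$ on $[0,T]$ whenever $T\le c\sqrt d$, with absolute constants. If $\lambda\ne0$ and the edge probabilities stay away from one, we determine its exact order while it is small. Under these assumptions, as $d\to\infty$, it vanishes if and only if $T$ is $o(\sqrt d)$, $o(\min\{d,\sqrt n\})$ or $o(d)$, according to an explicit classification of the graphon. For $\lambda>0$ and bounded initial conditions that grow at rate $\lambda$, the absolute error then reaches order one at time $(1+o(1))\log d/(2\lambda)$. Three block models show that all three horizons occur.
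\end{abstract}

\section{Introduction}
Antagonism between individuals is a standard explanation for persistent disagreement in social networks. It is usually modeled by one of two linear rules on a signed graph~\cite{altafini,shi}. In the \emph{repelling model} an individual moves away from the opinion of an adversary, and in the \emph{opposing model} the individual moves towards the opposite of that opinion. When the network is large, it is convenient to replace it by a graphon~\cite{lovasz}.

Prisant, Garin and Frasca~\cite{pgf1} defined both dynamics on signed graphons and bounded the distance between graph and graphon solutions. They deduced almost sure convergence on every fixed time interval for dense graphs sampled from piece-wise Lipschitz graphons. In~\cite{pgf2} they weakened the regularity assumption and allowed sparse graphs whose degree scale $d$ grows faster than $\log n$. Both papers use Gr\"onwall's lemma, with an exponent given by a bound on the largest degree. They leave open how large the error really is and when the approximation stops being valid. These questions are most delicate for the repelling model, which can be unstable. Indeed, a few atypical nodes can make a sparse graph much more unstable than its graphon.

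In this paper we address these questions through three contributions. The first two concern stochastic latent variables and the error relative to $e^{\lambda t}$, where $\lambda$ is the growth exponent of the graphon dynamics. First, for both models and every measurable signed graphon, we bound this error by $CT/\sqrt d$ on horizons $T\le c\sqrt d$, and we improve the bound when $\lambda$ lies above the essential spectrum (Theorem~\ref{thm:upper}). Second, we prove matching lower bounds, in the worst case over initial conditions, for \emph{every} graphon with $\lambda\neq0$, provided that the edge probabilities stay away from one (Theorem~\ref{thm:exact}). Third, we draw the consequences for $n\to\infty$. Under the assumptions of the lower bounds, we obtain the exact horizon of validity (Corollary~\ref{cor:horizon}) and, for unstable solutions with bounded initial condition and maximal growth, the time at which the absolute error reaches order one (Theorem~\ref{thm:break}). We also extend the convergence theorem of~\cite{pgf1} to growing horizons, in mean square, and the almost sure results of~\cite{pgf1,pgf2} to degrees that diverge arbitrarily slowly (Theorem~\ref{thm:step}).

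\paragraph*{Related work}
Continuum limits on sampled graphs go back to Medvedev~\cite{medvedev}, and sparse graphs are treated in~\cite{kvm}. On fixed horizons, convergence under a diverging degree is known for interacting diffusions~\cite{bcw}. The rate $d^{-1/2}$ also appears for Markov processes~\cite{dk} and, up to logarithms, for graph neural differential equations~\cite{ywt}. Logarithmic horizons are reached in~\cite{dgl}. For nonnegative kernels the dynamics is contractive, and~\cite{zsd} gives a bound that is linear in time. The paper~\cite{xing} approximates the equilibria of a nonlinear opinion model. To our knowledge, the joint dependence of the error on $n$, $d$ and $T$ has not been determined for the models of~\cite{pgf1}.

Our proofs use the Hoeffding decomposition~\cite{es}. We estimate a Dyson series by counting the random variables on which each term depends. This idea is borrowed from the number-operator estimates of quantum theory~\cite[Sect.~X.7]{rs}, \cite{lns}. Two terms in our rates have known spectral counterparts. One is the $1/d$ shift of an outlying eigenvalue~\cite{fk}. The other is the $n^{-1/2}$ fluctuation of the eigenvalues of kernel matrices~\cite{kg}, whose degenerate case is studied in~\cite{ch}.

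\paragraph*{Outline}
Section~\ref{sec:model} presents the models and divides graphons into three types. Section~\ref{sec:error} proves the upper and lower bounds, and Section~\ref{sec:conv} applies them to sequences of graphs. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes.

\section{Signed dynamics on graphs and graphons}\label{sec:model}
This section fixes the setting, which is that of~\cite{pgf1,pgf2}, and introduces the quantities that determine the error.

\subsection{Sampled signed graphs}
Let $I=[0,1]$. A signed graphon is a symmetric measurable function $W:I^2\to[-1,1]$. Its integral operator on $L^2(I)$ is $(T_Wf)(x)=\int_IW(x,y)f(y)\dd y$.

\begin{defi}[Sampled graph]
Let $n\ge2$ and $\eps\in(0,1]$, and assume $d:=n\eps\ge1$. Let $X=(X_1,\dots,X_n)\in I^n$. For each unordered pair $e=ij$ of distinct nodes, let $Y_e$ be uniform on $I$, independently of everything else. The sampled graph has adjacency matrix
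\[
A_{ij}=\sign W(X_i,X_j)\,\one\{Y_{ij}\le\eps|W(X_i,X_j)|\},\qquad A_{ii}=0 .
\]
The latent variables $X_i$ are \emph{stochastic} if they are the first $n$ terms of an i.i.d.\ uniform sequence, and \emph{deterministic} if $X_i=i/n$.
\end{defi}

The dense case of~\cite{pgf1} is $\eps=1$. Latent variables are stochastic unless we say otherwise. Sorting them only relabels the nodes, and we shall not do so until Theorem~\ref{thm:step}. For the lower bounds we shall assume
\begin{equation}\label{eq:q}
\eps\|W\|_\infty\le q\quad\text{for some fixed } q<1 .
\end{equation}

\subsection{The repelling and the opposing dynamics}
To treat both models at once, let $s(x,y)=1$ for the repelling model and $s(x,y)=\sign W(x,y)$ for the opposing model, with $\sign0=1$. Put
\[
V=sW,\qquad B_{ij}=s(X_i,X_j)A_{ij},\qquad \kappa(x)=\int_IV(x,y)\dd y,
\]
and define
\[
(M_nv)_i=\frac1d\sum_j(A_{ij}v_j-B_{ij}v_i),\qquad Mf=T_Wf-\kappa f .
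\]
Write $Jf=(f(X_1),\dots,f(X_n))$. For $g\in L^2(I)$, the solutions on the graph and on the graphon are
\[
u^{(n)}(t)=e^{tM_n}Jg,\qquad u(t)=e^{tM}g .
\]
The series $Ju(t)=\sum_kt^kJM^kg/k!$ converges almost surely for all $t$, and we always use this version.

The operator $M$ is self-adjoint with norm at most $2$. Let $\lambda$ be the maximum of its spectrum, so that $\|e^{tM}\|=e^{\lambda t}$ for $t\ge0$. With $|v|_n^2=\frac1n\sum_iv_i^2$, our object of study is the relative error
\[
\cE_n(T)=\sup_{\|g\|_2=1}\Big(\E\max_{0\le t\le T}e^{-2\lambda t}\,\big|u^{(n)}(t)-Ju(t)\big|_n^2\Big)^{1/2}.
\]

By symmetry, $\langle f,Mf\rangle=-\frac12\iint V(x,y)(f(y)-s(x,y)f(x))^2\dd x\dd y$. Hence $\lambda\le0$ for the opposing model. For the repelling model $M1=0$, so $\lambda\ge0$. In both cases
\begin{equation}\label{eq:w}
\int_Iw_f\ge2|\langle f,Mf\rangle|,\quad\text{where}\quad w_f(x)=\int_I|W(x,y)|\,(f(y)-s(x,y)f(x))^2\dd y .
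\end{equation}
Given $X$, the edges are independent and $A_{ij}$ has variance $\eps|W|(1-\eps|W|)$, evaluated at $(X_i,X_j)$. Since $(n-1)\eps\ge d/2$, assumption~\eqref{eq:q} gives
\begin{equation}\label{eq:var}
\E\big[\Var\big((M_nJf)_i\mid X\big)\,\big|\,X_i\big]\ge\frac{1-q}{2d}\,w_f(X_i).
\end{equation}

\subsection{Three types of graphons}
Since $T_W$ is compact, Weyl's theorem shows that the essential spectrum of $M$ is the essential range of $-\kappa$. Therefore
\[
\gamma:=\lambda+\essinf\kappa\ge0 .
\]
If $\gamma>0$, then $\lambda$ is an isolated eigenvalue and $\mathcal N=\ker(M-\lambda)$ has finite dimension. Every $\phi\in\mathcal N$ is then bounded, because $\phi=T_W\phi/(\lambda+\kappa)$, and we set
\[
\psi_\phi=\phi\,T_W\phi-T_V(\phi^2).
\]

\begin{defi}[Types and rates]
For the chosen model, $W$ is of \emph{type I} if $\gamma=0$. It is of \emph{type II} if $\gamma>0$ and $\psi_\phi$ is not a.e.\ constant for some $\phi\in\mathcal N$. Otherwise it is of \emph{type III}. Its rate is
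\[
\rho_n(T)=\begin{cases}
T/\sqrt d&\text{for type I},\\
1/\sqrt d+T/d+T/\sqrt n&\text{for type II},\\
1/\sqrt d+T/d&\text{for type III}.
\end{cases}
\]
We put $\sigma=1$ for type II and $\sigma=0$ for type III.
\end{defi}

The letters $c,C$ denote positive constants that may change from line to line. In Section~\ref{sec:error} they never depend on $n$, $\eps$, $T$ or $g$.

\section{Error between graph and graphon solutions}\label{sec:error}
The aim of this section is to show that $\cE_n(T)$ has order $\rho_n(T)$. The matrix $M_n$ need not be close to its mean in operator norm. We therefore regard it as a single operator on random vectors. We show that it is close to a copy of $M$ on those vectors that are sums of functions of few random variables.

\subsection{A common space for the two dynamics}
Let $\cH$ be the space of square-integrable $\R^n$-valued functions of $(X,Y)$, with inner product $\langle G,F\rangle=\frac1n\sum_i\E[G_iF_i]$. We write $\|\cdot\|$ for its norm and for the $L^2$ norm of a scalar random variable. The map $J:L^2(I)\to\cH$ is an isometry, and $M_n$ is a bounded self-adjoint operator on $\cH$.

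Let $E_j$ and $E_e$ denote integration over $X_j$ alone and over $Y_e$ alone. Put $\Delta_j=1-E_j$ and $\Delta_e=1-E_e$. For a set $S$ of nodes, let $\mathcal K_S$ be the space of square-integrable functions of $(X_j)_{j\in S}$ and $Y$ that are annihilated by $E_j$ for every $j\in S$. Expanding $\prod_{j\ne i}(E_j+\Delta_j)$ gives the orthogonal decomposition
\[
F_i=\sum_{S\not\ni i}F_{i,S}(X_i),\qquad F_{i,S}\in L^2(I)\otimes\mathcal K_S,\qquad
\|F\|^2=\frac1n\sum_S\sum_{i\notin S}\|F_{i,S}\|^2 .
\]
A bounded operator on $L^2(I)$ acts on $\cH$ through the first factor of each $F_{i,S}$, and we keep the same symbol for it. For example, $(\kappa F)_i=\kappa(X_i)F_i$. These operators and the $\Delta_e$ commute with the orthogonal projection $P$ given by
\[
(PF)_{i,S}=\frac1{n-|S|}\sum_{j\notin S}F_{j,S}.
\]
Define
\[
H=T_WP-\kappa,\qquad K=H-\lambda,\qquad R=M_n-H .
\]
If $\gamma>0$, let also $P_*=\Pi P$, where $\Pi$ is the orthogonal projection of $L^2(I)$ onto $\mathcal N$.

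Finally, let $\cF_k$ consist of those $F\in\cH$ for which each $F_i$ is a sum of square-integrable functions, each depending only on $X_i$, on at most $k$ other latent variables, and on at most $k$ of the $Y_e$.

\begin{lem}[Graphon dynamics on random vectors]\label{lem:lift}
\leavevmode
\begin{enumerate}
\item[(a)] We have $HJ=JM$, and $K$ is self-adjoint with $-4\le K\le0$. If $\gamma>0$, then $KP_*=0$ and $K\le-\theta(1-P_*)$ for some $\theta>0$ that depends only on $W$ and the model.
\item[(b)] The subspace $\cF_k$ is closed and invariant under $P$ and under the operators on $L^2(I)$. Both $M_n$ and $R$ map it into $\cF_{k+1}$. For $F\in\cF_k$ and every $i$,
\begin{equation}\label{eq:infl}
\sum_{j\ne i}\|\Delta_jF_i\|^2\le k\|F_i\|^2,\qquad\sum_e\|\Delta_eF_i\|^2\le k\|F_i\|^2 .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
We have $PJ=J$. The operator $H$ equals $M$ on the range of $P$ and equals $-\kappa\le\lambda-\gamma$ on its kernel. This gives (a), with $\theta$ the smaller of $\gamma$ and the distance from $\lambda$ to the rest of the spectrum of $M$.

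For (b), decompose each $F_{i,S}$ further by expanding $\prod_e(E_e+\Delta_e)$. The resulting orthogonal components are indexed by $S$ and by a set $S'$ of pairs. A vector lies in $\cF_k$ exactly when its components with $|S|>k$ or $|S'|>k$ vanish. This gives closedness and invariance. The two sums in~\eqref{eq:infl} count the squared norm of each component $|S|$ and $|S'|$ times, respectively. Lastly, in $A_{ij}F_j-B_{ij}F_i$ each summand of $F_j$ or $F_i$ acquires at most the edge variable $Y_{ij}$, and it involves at most $k+1$ latent variables other than $X_i$.
\end{proof}

The next lemma is the key estimate.

\begin{lem}[Size of the sampling noise]\label{lem:noise}
Let $k\ge1$ and let $F,G\in\cF_k$ be unit vectors. Then
\[
|\langle G,RF\rangle|\le b_k:=8\sqrt{k/d}+8k/d .
\]
If $\gamma>0$ and $F,G$ also lie in the range of $P_*$, then
\[
|\langle G,RF\rangle|\le a_k:=4\sigma\sqrt{k/n}+22k/d .
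\]
\end{lem}
\begin{proof}
Let $\bar M=\E[M_n\mid X]$. We estimate $M_n-\bar M$ and $\bar M-H$ separately. Write $W_{ij}=W(X_i,X_j)$ and $V_{ij}=V(X_i,X_j)$. Sums over $i\ne j$ run over ordered pairs.

\emph{Edges.} Fix $e=ij$ and let $\chi$ be $A_{ij}-\eps W_{ij}$ or $B_{ij}-\eps V_{ij}$. Then $|\chi|\le1$, $E_e\chi=0$ and $E_e\chi^2\le\eps$. Split two square-integrable random variables $\varphi,\varphi'$ according to $1=E_e+\Delta_e$. Since $\E[\chi\,E_e\varphi\,E_e\varphi']=0$ and $\|\chi E_e\varphi\|\le\sqrt\eps\|\varphi\|$, we get
\[
|\E[\chi\varphi\varphi']|\le\sqrt\eps\big(\|\Delta_e\varphi\|\|\varphi'\|+\|\varphi\|\|\Delta_e\varphi'\|\big)+\|\Delta_e\varphi\|\|\Delta_e\varphi'\| .
\]
Apply this to each term of
\[
\langle G,(M_n-\bar M)F\rangle=\frac1{nd}\sum_{i\ne j}\E\big[(A_{ij}-\eps W_{ij})G_iF_j-(B_{ij}-\eps V_{ij})G_iF_i\big].
\]
Let $\beta$ be an upper bound for both $\sum_{i\ne j}\|\Delta_{ij}F_i\|^2$ and $\sum_{i\ne j}\|\Delta_{ij}G_i\|^2$. As $\sum_{i\ne j}\|F_i\|^2\le n^2$, and likewise for $G$, the Cauchy--Schwarz inequality bounds the last display in absolute value by $\frac2{nd}(2n\sqrt{\eps\beta}+\beta)$. By~\eqref{eq:infl} we can take $\beta=kn$, so
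\begin{equation}\label{eq:edge}
|\langle G,(M_n-\bar M)F\rangle|\le4\sqrt{k/d}+2k/d .
\end{equation}
We claim that, in addition,
\begin{equation}\label{eq:edgeP}
|\langle G,(M_n-\bar M)F\rangle|\le16k/d\qquad\text{if }PF=F\text{ and }PG=G .
\end{equation}
For $k>n/2$ this follows from~\eqref{eq:edge}, because $k/d>1/2$. Let $k\le n/2$. Since $F_{i,S}=:F_S$ does not depend on $i\notin S$,
\[
\|\Delta_eF_i\|^2\le\sum_S\|\Delta_eF_S\|^2\le2\sum_S\Big(1-\frac{|S|}n\Big)\|\Delta_eF_S\|^2=2\|\Delta_eF\|^2 .
\]
By~\eqref{eq:infl} we can now take $\beta=4k$, which proves~\eqref{eq:edgeP}.

\emph{Latent variables.} We have
\[
\langle G,\bar MF\rangle=\frac1{n^2}\sum_{i\ne j}\E\big[G_i(W_{ij}F_j-V_{ij}F_i)\big].
\]
In the term $(i,j)$, split $G_i$ and $F_i$ by $E_j+\Delta_j$, and split $F_j$ by $E_i+\Delta_i$. Let $\Sigma_l$ collect the products with $l$ factors $\Delta$, for $l=0,1,2$. By~\eqref{eq:infl} and Cauchy--Schwarz, $|\Sigma_2|\le2k/n$.

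Components with different sets $S\not\ni i,j$ remain orthogonal after multiplication by $W_{ij}$ or $V_{ij}$. Hence
\[
\Sigma_0=\frac1{n^2}\sum_S\sum_{\substack{i,j\notin S\\ i\ne j}}\langle G_{i,S},T_WF_{j,S}-\kappa F_{i,S}\rangle
=\frac1{n^2}\sum_S\sum_{i\notin S}\big\langle G_{i,S},(n-|S|)(HF)_{i,S}-MF_{i,S}\big\rangle .
\]
As $\|H\|\le2$ and $\|M\|\le2$, it follows that $|\Sigma_0-\langle G,HF\rangle|\le2(k+1)/n$.

By symmetry of $W$, we have $\Sigma_1=\Lambda(G,F)+\Lambda(F,G)$, where
\[
\Lambda(G,F)=\frac1{n^2}\sum_{i\ne j}\E\big[\Delta_jG_i\,(W_{ij}E_iF_j-V_{ij}E_jF_i)\big].
\]
Using~\eqref{eq:infl} and Cauchy--Schwarz once more, we arrive at
\begin{equation}\label{eq:latent}
|\langle G,(\bar M-H)F\rangle|\le|\Sigma_1|+6k/n,\qquad|\Sigma_1|\le4\sqrt{k/n}.
\end{equation}
Since $d\le n$, the lemma follows from~\eqref{eq:edge}--\eqref{eq:latent} once we show that $\Sigma_1=0$ when $W$ is of type III and $F,G$ lie in the range of $P_*$.

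In that case, let $(\phi_l)$ be a basis of $\mathcal N$ and fix $i\ne j$. We can write
\[
E_jF_i=\sum_l\alpha_l\phi_l(X_i),\qquad E_iF_j=\sum_l\alpha_l\phi_l(X_j),\qquad\Delta_jG_i=\sum_mh_m\phi_m(X_i).
\]
The random coefficients $\alpha_l$ are the same in the first two sums because $PF=F$, and they depend on neither $X_i$ nor $X_j$. The $h_m$ do not depend on $X_i$ and satisfy $E_jh_m=0$. After integration over $X_i$, the term $(i,j)$ of $\Lambda(G,F)$ becomes $\sum_{l,m}\E[\alpha_lh_m\psi_{lm}(X_j)]$, where
\[
\psi_{lm}=\phi_lT_W\phi_m-T_V(\phi_l\phi_m)=(\lambda+\kappa)\phi_l\phi_m-T_V(\phi_l\phi_m)=\tfrac14\big(\psi_{\phi_l+\phi_m}-\psi_{\phi_l-\phi_m}\big).
\]
For type III this function is constant, so integration over $X_j$ gives zero. The same applies to $\Lambda(F,G)$.
\end{proof}

Lemmas~\ref{lem:lift} and~\ref{lem:noise} imply in particular that
\begin{equation}\label{eq:RF}
\|RF\|\le b_{k+1}\|F\|\qquad\text{for }F\in\cF_k,\ k\ge0 .
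\end{equation}

\subsection{Upper bounds}
Fix $g$ with $\|g\|_2=1$ and define
\[
D_0(t)=e^{tK}Jg,\qquad D_m(t)=\int_0^te^{(t-\tau)K}RD_{m-1}(\tau)\dd\tau,\qquad\ell_m=\int_0^T\|\dot D_m(t)\|\dd t .
\]
By Lemma~\ref{lem:lift}, $D_0(t)=e^{-\lambda t}Ju(t)$ and $D_m(t)\in\cF_m$. Since $K+R=M_n-\lambda$, the Dyson expansion gives
\[
\xi(t):=e^{-\lambda t}\big(u^{(n)}(t)-Ju(t)\big)=\sum_{m\ge1}D_m(t).
\]
The series and its derivative converge locally uniformly, because $K$ and $R$ are bounded for fixed $n$. Almost surely, $\max_{t\le T}|\xi(t)|_n\le\int_0^T|\dot\xi(t)|_n\dd t$. Minkowski's inequality thus yields
\begin{equation}\label{eq:sum}
\Big(\E\max_{t\le T}|\xi(t)|_n^2\Big)^{1/2}\le\sum_{m\ge1}\ell_m .
\end{equation}

\begin{lem}[Terms of the expansion]\label{lem:dyson}
\leavevmode
\begin{enumerate}
\item[(a)] For all $m\ge1$, we have $\ell_m\le(CT/\sqrt d)^m$ with an absolute constant $C$.
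\item[(b)] Let $\gamma>0$ and $T\le d$, and put $\eta=\sqrt{T/d}+\sigma T/\sqrt n$. Then $\ell_1\le C\rho_n(T)$ and $\ell_m\le(C\eta)^m$ for $m\ge2$, where $C$ depends only on $\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
In the definition of $D_1,\dots,D_m$ we may replace $R$ by its compression $R_m$ to $\cF_m$. We work in the complexification of $\cF_m$. For $\operatorname{Re}\mu>0$, let $\Gamma=(\mu-K)^{-1/2}$. The function $\dot D_m$ grows at most polynomially, and its Laplace transform at $\mu$ is
\[
\mu\,\Gamma(\Gamma R_m\Gamma)^m\,\Gamma Jg .
\]
Since $|\mu+y|\ge\max\{|\mu|,y\}$ for $y\ge0$, we have $\|\Gamma\|\le|\mu|^{-1/2}$. In case (b) we also have $\|\Gamma(1-P_*)\|\le\max\{|\mu|,\theta\}^{-1/2}$. By Lemma~\ref{lem:noise}, the transform has norm at most $\omega(|\mu|)^m$, where
\[
\omega(z)=\frac{b_m}z\quad\text{in case (a)},\qquad
\omega(z)=\frac{a_m}z+\frac{3b_m}{\sqrt{z\max\{z,\theta\}}}\quad\text{in case (b)}.
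\]
In case (b) we have split $R_m$ into four blocks according to $P_*$ and $1-P_*$.

Let $z=\operatorname{Re}\mu$. We have $\omega(|\mu|)^m\le\omega(z)^m\,z/|\mu|$ for $m\ge1$ in case (a), and for $m\ge2$ in case (b). Plancherel's theorem gives
\[
\int_0^\infty e^{-2zt}\|\dot D_m(t)\|^2\dd t\le\frac{\omega(z)^{2m}}{2\pi}\int_\R\frac{z^2}{z^2+y^2}\dd y=\frac z2\,\omega(z)^{2m}.
\]
Choose $z=m/T$. By Cauchy--Schwarz, $\ell_m\le\sqrt m\,e^m\omega(z)^m\le(2e\,\omega(z))^m$. In case (a),
\[
\omega(z)=\frac{8T}{\sqrt{md}}+\frac{8T}d\le\frac{16T}{\sqrt d}.
\]
In case (b),
\[
\omega(z)\le\frac{a_m}z+\frac{24\sqrt{m/d}}{\sqrt{z\theta}}+\frac{24m}{dz}\le\frac{4\sigma T}{\sqrt n}+24\sqrt{\frac T{\theta d}}+\frac{46T}d\le C\eta .
\]

It remains to bound $\ell_1$ in case (b). By Lemma~\ref{lem:lift}, $\|(1-P_*)D_0(t)\|\le e^{-\theta t}$ and $\|\dot D_0(t)\|\le4e^{-\theta t}$. As $P_*K=0$, we have $P_*\dot D_1=P_*RD_0$, whose norm is at most $a_1+b_1e^{-\theta t}$. On the other hand, the identity
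\[
\dot D_1(t)=e^{tK}RJg+\int_0^te^{(t-\tau)K}R\dot D_0(\tau)\dd\tau
\]
gives $\|(1-P_*)\dot D_1(t)\|\le b_1(1+4t)e^{-\theta t}$. Hence $\ell_1\le a_1T+Cb_1\le C\rho_n(T)$.
\end{proof}

\begin{thm}[Error estimate]\label{thm:upper}
Consider either model, any signed graphon $W$, and stochastic latent variables. There are absolute constants $c,C$ such that
\[
\cE_n(T)\le\frac{CT}{\sqrt d}\qquad\text{whenever }T\le c\sqrt d .
\]
Moreover, with constants that depend only on $W$,
\[
\cE_n(T)\le C\rho_n(T)\qquad\text{whenever }\rho_n(T)\le c .
\]
\end{thm}
\begin{proof}
Inserting Lemma~\ref{lem:dyson}(a) into~\eqref{eq:sum} proves the first claim, and also the second for type I. Let $\gamma>0$ and $\rho_n(T)\le c\le1$. Then $T\le d$ and $\eta^2\le2T/d+2\sigma T^2/n\le2\rho_n(T)$. For small $c$, Lemma~\ref{lem:dyson}(b) gives
\begin{equation}\label{eq:tail}
\sum_{m\ge2}\ell_m\le C\Big(\frac Td+\frac{\sigma T^2}n\Big)\le C\rho_n(T).
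\end{equation}
Adding the bound on $\ell_1$ completes the proof.
\end{proof}

\begin{rem}[Comparison with the Gr\"onwall estimate]
The bounds of~\cite[Theorem~2]{pgf1} contain the factor $e^{2T}$ or $e^{4T}$, multiplied by the supremum of $|u|$. For sampled graphs, Theorem~\ref{thm:upper} leaves only the growth $e^{\lambda t}$ of the graphon dynamics itself and a factor linear in $T$. It contains no logarithm of $n$, and it needs neither regularity of $W$ nor boundedness of $g$.
\end{rem}

\subsection{Matching lower bounds}
We can now prove our main result.

\begin{thm}[Exact order of the error]\label{thm:exact}
Consider either model, a signed graphon $W$ with $\lambda\ne0$, and stochastic latent variables. Assume~\eqref{eq:q}. There are constants $c,C$, depending only on $W$ and $q$, such that
\[
c\,\rho_n(T)\le\cE_n(T)\le C\rho_n(T)\qquad\text{whenever }T\ge1\text{ and }\rho_n(T)\le c .
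\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound remains to be proved. Write $L=M_n-\lambda=K+R$ and $r=LJg$.

\emph{Type I.} The function $Z(t)=(e^{tL}-1)Jg$ solves $\dot Z=LZ+r$. Pairing this equation with any $G\in\cH$ and integrating, we obtain
\begin{equation}\label{eq:test}
T\langle G,r\rangle\le\big(\|G\|+T\|LG\|\big)\max_{t\le T}\|Z(t)\| .
\end{equation}
Let $\delta>0$ be small. Since $\gamma=0$, there is a set $U$ of measure $0<|U|\le\delta^2$ on which $0\le\lambda+\kappa\le\delta$. Take $g=|U|^{-1/2}\one_U$ and $G=\one_Ur\in\cF_1$. The operator $T_W\one_U$ has norm at most $|U|^{1/2}\le\delta$. Therefore $\|(M-\lambda)g\|_2\le2\delta$ and $\|KG\|\le2\delta\|G\|$. The first inequality gives $\|Z(t)-\xi(t)\|\le2\delta t$. The second, with~\eqref{eq:RF}, gives $\|LG\|\le(2\delta+b_2)\|G\|$.

For $x\in U$ we have $\int_{I\setminus U}|W(x,y)|\dd y\ge|\kappa(x)|-|U|\ge|\lambda|-\delta-\delta^2$. Hence, by~\eqref{eq:var},
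\[
\langle G,r\rangle=\|G\|^2\ge\frac{1-q}{2d}\int_Uw_g\ge\frac{1-q}{2d}\big(|\lambda|-\delta-\delta^2\big).
\]
Insert these bounds into~\eqref{eq:test}, divide by $\|G\|$, and let $\delta\to0$. This yields
\[
T\sqrt{\frac{(1-q)|\lambda|}{2d}}\le(1+Tb_2)\,\cE_n(T).
\]
The claim follows because $Tb_2\le C\rho_n(T)\le C$.

\emph{Types II and III.} Take for $g$ a unit vector $\phi\in\mathcal N$, with $\psi_\phi$ nonconstant in the case of type II. Then $\xi(T)=(e^{TL}-1)J\phi$. We prove two lower bounds on $\|\xi(T)\|$.

The first is of order $T/d$. For the opposing model let $\Phi=J\phi$. For the repelling model let $\Phi=J\phi-\bar\phi\one$, where $\bar\phi=\frac1n\sum_i\phi(X_i)$ and $\one$ is the all-ones vector. We claim that
\begin{equation}\label{eq:Phi}
\|\Phi\|\le1,\qquad\langle\Phi,L\Phi\rangle\ge0,\qquad\langle\Phi,\xi(T)\rangle=\langle\Phi,(e^{TL}-1)\Phi\rangle .
\end{equation}
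Indeed, $\langle J\phi,M_nJ\phi\rangle=(1-1/n)\lambda$. For the opposing model this gives $\langle\Phi,L\Phi\rangle=-\lambda/n>0$. For the repelling model $\int_I\phi=0$, because $M1=0$ and $\lambda\ne0$, and so $\|\Phi\|^2=1-1/n$. In every realization, $M_n\one=0$ and $\Phi$ is orthogonal to $\one$. These facts give $\langle\Phi,L\Phi\rangle=0$ and the last identity in~\eqref{eq:Phi}.

Let $\nu$ be the spectral measure of $L$ associated with $\Phi$. The vector $L\Phi=M_nJ\phi-\lambda\Phi$ lies in $\cF_2$, and $\Phi$ depends only on $X$. By~\eqref{eq:w}, \eqref{eq:var} and~\eqref{eq:RF},
\[
\int y^2\dd\nu=\|L\Phi\|^2\ge\frac{(1-q)|\lambda|}d,\qquad\int y^4\dd\nu\le(4+b_3)^2\int y^2\dd\nu .
\]
As $4+b_3\le42$, the interval $|y|\le84$ carries at least three quarters of $\int y^2\dd\nu$. The function $e^y-1-y$ is nonnegative, convex, zero at the origin, and at least $cy^2$ on this interval. For $T\ge1$, \eqref{eq:Phi} therefore gives
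\begin{equation}\label{eq:low1}
\|\xi(T)\|\ge\int(e^{Ty}-1-Ty)\dd\nu\ge T\int(e^y-1-y)\dd\nu\ge\frac{cT}d .
\end{equation}

The second bound comes from $D_1(T)=\int_0^Te^{\tau K}r\dd\tau$, where we have used $RJ\phi=r$. Since $K\ge-4$ and $T\ge1$, the spectral theorem, \eqref{eq:w} and~\eqref{eq:var} give
\[
\|D_1(T)\|\ge\tfrac14(1-e^{-4})\|r\|\ge c/\sqrt d .
\]
For type II, let $h=\psi_\phi-\int_I\psi_\phi\ne0$ and $G_i=\phi(X_i)\sum_{j\ne i}h(X_j)$. Then $P_*G=G$, so $KG=0$. Since $h$ has mean zero, $\|G\|=\sqrt{n-1}\,\|h\|_2$ and
\[
\langle G,r\rangle=\frac{n-1}n\iint\phi(x)h(y)\big(W(x,y)\phi(y)-V(x,y)\phi(x)\big)\dd x\dd y=\frac{n-1}n\|h\|_2^2 .
\]
From $\langle G,D_1(T)\rangle=T\langle G,r\rangle$ we get $\|D_1(T)\|\ge cT/\sqrt n$. Together with~\eqref{eq:tail}, this shows that for both types
\[
\|\xi(T)\|\ge c\Big(\frac1{\sqrt d}+\frac{\sigma T}{\sqrt n}\Big)-\frac{CT}d-\frac{C\sigma T^2}n .
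\]
When $\rho_n(T)$ is small enough, the last term is at most half of $c\sigma T/\sqrt n$. Adding a sufficiently large multiple of~\eqref{eq:low1} gives $\cE_n(T)\ge\|\xi(T)\|\ge c\rho_n(T)$.
\end{proof}

\section{Convergence of solutions on growing horizons}\label{sec:conv}
In this section $n\to\infty$, and $\eps$ depends on $n$ in such a way that $d\to\infty$, at any speed. We first identify the horizons on which the relative and the absolute errors vanish. We then return to the notion of convergence used in~\cite{pgf1,pgf2}.

\begin{cor}[Horizon of validity]\label{cor:horizon}
Under the assumptions of Theorem~\ref{thm:exact}, $\cE_n(T_n)\to0$ if and only if
\[
T_n=o(\sqrt d)\ \text{ for type I},\qquad T_n=o(\min\{d,\sqrt n\})\ \text{ for type II},\qquad T_n=o(d)\ \text{ for type III}.
\]
\end{cor}
\begin{proof}
The condition says that $\rho_n(T_n)\to0$, which is sufficient by Theorem~\ref{thm:upper}. Suppose instead that $\rho_n(T_n)\ge\delta$ along a subsequence, with $0<\delta\le c$. As $\rho_n(1)\to0$, there is eventually $T_n'\in[1,T_n]$ with $\rho_n(T_n')=\delta$. Theorem~\ref{thm:exact} then gives $\cE_n(T_n)\ge\cE_n(T_n')\ge c\delta$.
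\end{proof}

For unstable dynamics the absolute error becomes large much earlier. To first order, this happens at a time that does not depend on the type.

\begin{thm}[Breakdown time]\label{thm:break}
Consider the repelling model with $\lambda>0$ and stochastic latent variables, and assume~\eqref{eq:q}. Let $g\in L^\infty(I)$ be such that $t^{-1}\log\|u(t)\|_2\to\lambda$ as $t\to\infty$. For fixed $\delta>0$, let
\[
T_n^*=\inf\{t\ge0:\ |u^{(n)}(t)-Ju(t)|_n\ge\delta\}.
\]
Then $T_n^*/\log d\to1/(2\lambda)$ in probability.
\end{thm}
\begin{proof}
Let $\zeta=u^{(n)}-Ju$ and fix $\beta\in(0,1)$. For $T=(1-\beta)\log d/(2\lambda)$, Theorem~\ref{thm:upper} gives $\E\max_{t\le T}|\zeta(t)|_n^2=O(d^{-\beta}\log^2d)$. Thus $T_n^*>T$ with probability tending to one.

Now let $T=(1+\beta)\log d/(2\lambda)$ and $f=\int_{T-1}^Tu(t)\dd t$. By the growth assumption, $\lambda$ belongs to the support of the spectral measure of $M$ associated with $g$. The negative spectrum makes a bounded contribution to $\langle f,Mf\rangle$, so
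\[
\langle f,Mf\rangle=e^{(2\lambda+o(1))T}=d^{1+\beta+o(1)} .
\]
Next, $u(t)=e^{-\kappa t}g+\int_0^te^{-\kappa(t-\tau)}T_Wu(\tau)\dd\tau$, with $-\kappa\le\lambda$ and $\|T_Wu\|_\infty\le\|u\|_2$. Hence $\|u(t)\|_\infty\le(1+t)e^{\lambda t}\|g\|_\infty$. Setting $h=f/\|f\|_\infty$ and $\alpha=\langle h,Mh\rangle$, we obtain
\[
\|f\|_\infty=d^{(1+\beta)/2+o(1)},\qquad\alpha=d^{o(1)} .
\]
Since $w_h\le4$ and $\int_Iw_h\ge2\alpha$, the set $U=\{w_h\ge\alpha\}$ has measure at least $\alpha/4$. In particular, $n|U|\to\infty$.

Let $r=M_nJh-JMh$. Given $X_i\in U$, the variable $r_i$ is a constant plus a sum of $n-1$ i.i.d.\ terms bounded by $2/d$. Its variance is at least $c\alpha/d$ by~\eqref{eq:var}. With $y=\sqrt{\alpha/d}/\log d$, the Berry--Esseen theorem gives
\[
\Pr(|r_i|\le y\mid X_i)\le C\Big(\frac1{\log d}+\frac1{\sqrt{\alpha d}}\Big)\to0 .
\]
The number of nodes with $X_i\in U$ is $(1+o(1))n|U|$ in probability. By Markov's inequality, only $o(n|U|)$ of them, in probability, have $|r_i|\le y$. So, with probability tending to one,
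\begin{equation}\label{eq:r}
\|f\|_\infty\,\frac1n\sum_i|r_i|\ge\|f\|_\infty\,\frac{\alpha y}8=d^{\beta/2+o(1)} .
\end{equation}

On the other hand, integrating $\dot\zeta=M_n\zeta+(M_nJ-JM)u$ gives
\[
\|f\|_\infty\,r=\zeta(T)-\zeta(T-1)-M_n\int_{T-1}^T\zeta(t)\dd t .
\]
Let $p_i=\frac1d\sum_j|A_{ij}|$. Then $\E|p|_n^2\le2$, and $\frac1n\sum_i|(M_nv)_i|\le2|p|_n|v|_n$ for every $v\in\R^n$. On the event $T_n^*>T$, the left-hand side of~\eqref{eq:r} is therefore at most $2\delta(1+|p|_n)$, which is bounded in probability. Hence $\Pr(T_n^*>T)\to0$.
\end{proof}

To compare solutions as in~\cite{pgf1,pgf2}, relabel the nodes so that $X_1\le\dots\le X_n$, and let $I_i=(\frac{i-1}n,\frac in]$. Define the step functions
\[
u_n(t)=\sum_iu_i^{(n)}(t)\one_{I_i},\qquad S_nf=\sum_if(X_i)\one_{I_i}.
\]
Let $W_n$, $V_n$, $\bar W_n$, $\bar V_n$ be the kernels equal to $A_{ij}/\eps$, $B_{ij}/\eps$, $W(X_i,X_j)$, $V(X_i,X_j)$ on $I_i\times I_j$ for $i\ne j$, and to zero for $i=j$. The matrices $M_n$ and $\bar M$ extend to the operators $T_{W_n}-(T_{V_n}1)$ and $T_{\bar W_n}-(T_{\bar V_n}1)$ on $L^2(I)$, for which we keep the same symbols. We call $W$ piece-wise Lipschitz if $I$ splits into finitely many intervals of positive length such that $W$ is Lipschitz on every product of two of them.

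We use two known facts. If $g$ is bounded and a.e.\ continuous, then $\|S_ng-g\|_2\to0$ almost surely, for both kinds of latent variables~\cite[Proposition~1]{pgf1}. For stochastic latent variables and any $W$, we have $\|\bar W_n-W\|_1\to0$ almost surely~\cite[Theorem~2.14(a)]{bccz}. The latter limit also holds for deterministic latent variables and a.e.\ continuous $W$, by dominated convergence.

\begin{thm}[Convergence of step solutions]\label{thm:step}
Consider either model and let $d\to\infty$. Then
\[
\max_{0\le t\le T_n}e^{-\lambda t}\,\|u_n(t)-u(t)\|_2\to0
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] in mean square, if the latent variables are stochastic, $W$ is any signed graphon, $g\in L^2(I)$, and $\rho_n(T_n)\to0$;
\item[(b)] in mean square, if the latent variables are deterministic, $W$ is piece-wise Lipschitz, $g$ is bounded and a.e.\ continuous, and $T_n=o(\sqrt d)$;
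\item[(c)] almost surely, if $T_n=T$ is fixed, $g$ is bounded and a.e.\ continuous, and either the latent variables are stochastic or they are deterministic and $W$ is a.e.\ continuous.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $N_n(g)$ be the root mean square of the maximum in the statement, which is a seminorm in $g$. As $M_n$ is symmetric, the function $t\mapsto e^{-2\lambda t}\|u_n(t)\|_2^2$ is convex, so its maximum is attained at $0$ or at $T_n$. This gives $N_n(g)\le(3+\cE_n(T_n))\|g\|_2$. Since $\cE_n(T_n)\to0$ by Theorem~\ref{thm:upper}, it suffices to treat a dense set of initial conditions.

Take $g$ whose spectral measure gives no mass to $(\lambda-\delta,\lambda)$ for some $\delta>0$. Then $v(t)=e^{-\lambda t}u(t)$ satisfies $\int_0^\infty\|\dot v\|_2\dd t<\infty$. With $\pi_n(f)=(\E\|S_nf-f\|_2^2)^{1/2}$, we have
\[
N_n(g)\le\cE_n(T_n)\|g\|_2+\pi_n(g)+\int_0^\infty\pi_n(\dot v(t))\dd t .
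\]
Now $\pi_n(f)\le2\|f\|_2$, and $\pi_n(f)\to0$ for continuous $f$ by the Glivenko--Cantelli theorem. Hence $\pi_n(f)\to0$ for all $f\in L^2(I)$, and dominated convergence concludes the argument.

(b) The proof of~\eqref{eq:edge} is valid for fixed latent variables, with $\cF_k$ counting edge variables only. We may thus repeat the proof of Lemma~\ref{lem:dyson}(a), replacing $H$ by the matrix $\bar M$ and $\lambda$ by its largest eigenvalue $\bar\lambda$. This gives
\begin{equation}\label{eq:det}
\E\max_{t\le T_n}e^{-2\bar\lambda t}\,\|u_n(t)-e^{t\bar M}S_ng\|_2^2=O(T_n^2/d).
\end{equation}
Let $U$ be the union of the cells $I_i$ whose closure contains an endpoint of one of the Lipschitz intervals, so that $|U|=O(1/n)$. We have $\|\bar W_n-W\|_2=O(n^{-1/2})$ and $T_{\bar V_n}1=S_n\kappa+O(1/n)$ uniformly. Outside $U$, we have $S_n\kappa=\kappa+O(1/n)$. Moreover $-\kappa\le\lambda$ everywhere, because $\kappa$ is continuous on each interval. Define
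\[
M'=\one_{U^c}M\one_{U^c}-\one_U\kappa,\qquad M''=\one_{U^c}M\one_{U^c}-\one_US_n\kappa .
\]
Both operators are at most $\lambda$, leave $L^2(U)$ and $L^2(U^c)$ invariant, and agree on the latter space. Since $\|T_W\one_U\|\le|U|^{1/2}$, the norms $\|M-M'\|$ and $\|\bar M-M''\|$ are $O(n^{-1/2})$. It follows that $\bar\lambda\le\lambda+O(n^{-1/2})$. By Duhamel's formula, for $t\le T_n=o(\sqrt n)$,
\[
e^{-\lambda t}\|e^{t\bar M}S_ng-e^{tM}g\|_2\le\|S_ng-g\|_2+2\|\one_Ug\|_2+O(T_n/\sqrt n)\to0 .
\]
Together with~\eqref{eq:det}, this proves (b).

(c) We replace the largest degree used in~\cite{pgf2} by an exponential moment of the degrees. Let $p$ be the step function with values $p_i=\frac1d\sum_j|A_{ij}|$. We claim that, for every $a>0$,
\begin{equation}\label{eq:mom}
\sup_n\int_Ie^{ap}<\infty\quad\text{almost surely}.
\end{equation}
Split $p_i=p_i'+p_i''$ according to $j<i$ and $j>i$, so that $e^{ap_i}\le e^{2ap_i'}+e^{2ap_i''}$. Given $X$, the variables $e^{2ap_i'}$ are independent, with fourth moments at most $\exp(d(e^{8a/d}-1))\le\exp(e^{8a})$. Their average thus exceeds its bounded conditional mean by $1$ with probability $O(n^{-2})$. The same holds for $p''$, and the Borel--Cantelli lemma proves~\eqref{eq:mom}.

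Let $Q=T_{|W_n|}+p$. Then $|M_nf|\le Q|f|$ and $Q1=2p$. On step functions, $Q$ is a symmetric nonnegative matrix. It satisfies the walk inequality $\langle1,Q^k1\rangle\le\int_I(2p)^k$; see~\cite{fg} for the case of graphs. Indeed, discard the zero rows and let $(i_l)$ be the Markov chain with transitions $Q_{ij}/(2p_i)$, started from its invariant law proportional to $p$. For $k\ge2$, H\"older's inequality gives
\[
\langle1,Q^k1\rangle=\Big(\int_I2p\Big)\,\E\prod_{l=1}^{k-1}2p_{i_l}\le\Big(\int_I2p\Big)\,\E(2p_{i_0})^{k-1}=\int_I(2p)^k,
\]
where the expectation is over the chain only. If $|f|\le1+p$, then $|f|\le e^Q1$, and so
\[
\|e^{tM_n}f\|_2^2\le\langle1,e^{2(t+1)Q}1\rangle\le\int_Ie^{4(t+1)p}.
\]
By self-adjointness and~\eqref{eq:mom}, there is an almost surely finite $C$, independent of $n$, such that
\begin{equation}\label{eq:stab}
\|e^{tM_n}f\|_2^2\le\|f\|_2\,\|e^{2tM_n}f\|_2\le C\|f\|_2\qquad\text{for }t\le T\text{ and }|f|\le1+p .
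\end{equation}

For $v,v'\in\{-1,1\}^n$, Bernstein's inequality shows that $|v^\top(A-\E[A\mid X])v'|$ exceeds $6n\sqrt d$ with probability at most $2e^{-3n}$. The same holds for $B$. By a union bound and the Borel--Cantelli lemma, the $L^\infty\to L^1$ norms of $T_{W_n-\bar W_n}$ and $T_{V_n-\bar V_n}$ are eventually at most $6/\sqrt d$. Also $\|\bar V_n-V\|_1\le\|\bar W_n-W\|_1\to0$. As $u$ is bounded on $[0,T]$, the residual $r(t)=(M_n-M)u(t)$ satisfies, almost surely,
\[
\sup_{t\le T}\|r(t)\|_1\to0,\qquad|r(t)|\le C(1+p).
\]
By~\eqref{eq:mom}, $r(t)$ is uniformly bounded in $L^3$, so $\sup_{t\le T}\|r(t)\|_2\to0$ by interpolation. It remains to apply~\eqref{eq:stab}, after rescaling by a constant, to both terms of
\[
u_n(t)-u(t)=e^{tM_n}(S_ng-g)+\int_0^te^{(t-\tau)M_n}r(\tau)\dd\tau .\qedhere
\]
\end{proof}

\begin{rem}[Necessity of a diverging degree]
Given $X$, a node is isolated with probability at least $(1-\eps)^n$, and it then keeps its initial opinion. For stochastic latent variables, it follows that $\E|u^{(n)}(t)-Ju(t)|_n^2\ge(1-\eps)^n\|u(t)-g\|_2^2$. If $d$ stays bounded and $u(t)\ne g$, this error does not vanish.
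\end{rem}

\section{Examples}\label{sec:ex}
We now show that all three types occur among block models. In each example $|W|\equiv1/2$, so~\eqref{eq:q} holds for every $\eps$. The unsigned graph is always the same Erd\H os--R\'enyi graph, and only the signs change. In the first two examples, $\phi$ equals $1$ on $[0,\frac12]$ and $-1$ elsewhere.

\emph{Mutual hostility.} Let $W\equiv-1/2$ in the repelling model. Then $\kappa=-1/2$, $\lambda=1/2$ and $\gamma=0$. The graphon is of type I, and the horizon is $\sqrt d$.

Here the lower bound is already attained by the fixed initial condition $g=\phi$. To see this, use~\eqref{eq:test} with $G=(1-P)r$. We have $Z=\xi$ and $K=T_WP$, so $KG=0$ and $\max_{t\le T}\|\xi(t)\|\ge T\|G\|/(1+Tb_2)$. Since $P$ commutes with $\E[\,\cdot\mid X]$, the bounds~\eqref{eq:var} and~\eqref{eq:edgeP} give
\[
\|G\|\ge\|(1-P)(M_n-\bar M)J\phi\|\ge c/\sqrt d-16/d .
\]

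\emph{Two parties.} Let $W(x,y)=\phi(x)\phi(y)/2$ in the repelling model. Then $\kappa=0$ and $\lambda=\gamma=1/2$. The space $\mathcal N$ is spanned by $\phi$, and $\psi_\phi\equiv1/2$. The graphon is of type III, and the horizon is $d$. For $g=\phi$, this example and the previous one have the same graphon solution $e^{t/2}\phi$. It describes the graph for times $o(d)$ in one case, and only for times $o(\sqrt d)$ in the other.

\emph{Left, center and right.} Consider a block version of the three-party example in~\cite{pgf1}. Split $I$ into three equal intervals. Let $W=-1/2$ between the first and the third, and $W=1/2$ elsewhere. We list block-constant functions by their three values.

For the repelling model, $\kappa=(\frac16,\frac12,\frac16)$, and $M$ has eigenvalues $\frac16,0,-\frac12$ on block-constant functions. On their orthogonal complement it equals $-\kappa$. Thus $\lambda=1/6$ and $\gamma=1/3$. The eigenfunction $(1,0,-1)$ gives $\psi=\frac13(1,-1,1)$, so the graphon is of type II, with horizon $\min\{d,\sqrt n\}$. The initial condition $g(x)=x-\frac12$ is not orthogonal to this eigenfunction. By Theorem~\ref{thm:break}, its absolute error reaches any fixed level at time $(3+o(1))\log d$.

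For the opposing model, $\kappa\equiv1/2$, and the nonzero eigenvalues of $T_W$ are $\frac13,\frac13,-\frac16$. Thus $\lambda=-1/6$ and $\gamma=1/3$. The eigenfunction $(1,0,-1)$ gives $\psi=(0,-\frac13,0)$, so the type is again II.

\section{Conclusion}\label{sec:concl}
We have estimated the error between signed opinion dynamics on a graphon and on graphs sampled from it, on horizons that grow with the degree. For stochastic latent variables, $\lambda\ne0$, and edge probabilities away from one, the estimates of the worst-case relative error are exact up to constants. The horizon of validity is then $\sqrt d$, $\min\{d,\sqrt n\}$ or $d$, and it can be read from the top of the spectrum of $M$ and its eigenfunctions.

Several questions remain. For $\lambda=0$ our upper bounds hold, but we do not claim that they are optimal. We have not determined the exact order of the error for deterministic latent variables, or for each fixed initial condition. It would also be of interest to describe the random limit of the rescaled opinions at the critical horizon.

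\end{document}
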